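# Truncated and Whittle Index Policies Can Lose Unbounded Factors in Cache Updating with Time-Varying Popularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache holds $N$ files and may refresh $M$ of them per slot. The popularities of the files follow independent Markov chains with a common transition matrix. The usual way to keep the Age of Information (AoI) of the served copies low is to relax the bandwidth constraint and imitate the relaxed solution. We construct instances on which this loses unbounded factors, even as $N\to\infty$ with $\theta=N/M$ fixed. First, the truncated policy of Tang, Ciblat, Wang, Wigger and Yates can be worse than the optimum, and than round robin, by any factor, with twelve popularity modes and $\theta<6$. This disproves their asymptotic optimality theorem. Second, on instances with arbitrarily large $\theta$, a factor $\Omega(\sqrt{\theta/\log\theta})$ is lost by every policy that fills the link, respects the priorities of the relaxed solution, and serves older files first within each mode. Whittle's index policy obeys the same lower bound. Third, on these instances no fixed ranking of the states that increases with age is asymptotically optimal, even one tailored to the instance.

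## I. Introduction and Problem Statement

Consider a cache that stores copies of $N$ files and can refresh only $M$ of them in each slot. Users ask for the files at time-varying rates, and the copies they receive should be as recent as possible.

Tang et al. [1] extended the fixed-popularity model of [2] to Markov popularities. They solved it under an average bandwidth constraint and obtained a feasible policy by random truncation, as was done in [3] for another model. Their main result [1, Theorem 3] asserts that this policy is asymptotically optimal. The standard alternative is to rank the files by Whittle's index [4], or by a priority order derived from the relaxed linear program (LP) [5], [6]. This paper asks what these designs can guarantee.

Existing optimality proofs for priority policies rely on the mean-field dynamics having a global attractor [5]–[7]. For AoI without time-varying weights, Whittle's policy was shown to be asymptotically optimal under a recurrence assumption [8] and for two classes of users [9].

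For general restless bandits, some failures are known. Whittle's policy can be asymptotically suboptimal [7], and arbitrarily poor under discounting [10]. Hong et al. [11] simulate an example where random tie-breaking and one LP-priority policy earn almost nothing, and note that another tie-breaking rule might repair it. In [12], they prove a gap of order $N^{-1/2}$ per arm to the relaxed bound for a class of locally unstable bandits.

Our results differ from these in three ways:

- i) the popularities are exogenous here, and an action only resets an age;
- ii) Theorem 2 gives an unbounded ratio for a whole class of policies, including history-dependent ones;
- iii) the bounds are proved for the long-run cost of the stochastic system, and do not vanish as $N$ grows.

The model is that of [1, Theorem 3]. File $i$ has a popularity mode $R_{i,t}$ in a finite set. The modes are independent Markov chains with a common irreducible and aperiodic transition matrix $P$. A file in mode $r$ receives $\omega(r)>0$ requests per slot on average. After seeing the current modes, the cache chooses download decisions $u_{i,t}\in\{0,1\}$. The ages start at one and obey
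$$X_{i,t+1}=1+(1-u_{i,t})X_{i,t}.$$

**Problem 1 (Original problem).** Over all causal policies $\pi$, minimize
$$a_\pi=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\sum_{i=1}^N\omega(R_{i,t})X_{i,t}$$
subject to $\sum_i u_{i,t}\le M$ for all $t$.

We write $a^*$ for the optimal value with $\limsup$ in place of $\liminf$, so that our lower bounds hold under either convention. An *instance* is a triple $(P,\omega,\theta)$. Limits in $N$ run over the values for which $M=N/\theta$ is an integer.

Section II describes the relaxed problem and the policies. Section III states the results, and Section IV constructs the instances. The theorems are proved in the appendices.

## II. Policies Derived from the Relaxed Problem

### A. Relaxed problem description

**Problem 2 (Relaxed problem).** Minimize the same cost when only the long-run expected number of downloads per slot is limited to $M$.

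Let $a_R$ be its value. A stationary policy downloads a file of age $x$ and mode $r$ with probability $\xi(x,r)$. We call $\xi$ a *relaxed solution* if applying it independently to all files solves Problem 2. As in [1], $\xi=1$ on states of zero steady-state probability. Put
$$w(r)=\sum_{r'}P_{rr'}\omega(r').$$

**Lemma 1.** *For each price $W>0$ there is a function $\Delta=\Delta_W$, increasing in $x$ and at least $xw(r)$, such that*
$$\Delta(x,r)=xw(r)+\sum_{r'}P_{rr'}\big[\bar\Delta(x+1,r')-\bar\Delta(1,r')\big],\qquad \bar\Delta=\min(\Delta,W).\tag{1}$$
*Assign the* loss *$(W-\Delta)^+$ to downloading and $(\Delta-W)^+$ to skipping. Suppose that some stationary policy has zero loss and download rate $1/\theta$. Then the relaxed solutions are exactly the stationary policies with these two properties. Moreover, a policy making $M$ downloads in every slot has cost $a_R$ plus its average total loss.*

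*Proof.* Consider the functions with values in $[0,W]$ that are nondecreasing in $x$ and equal to $W$ for $x\ge W/\min w$. They form a compact convex set of finite dimension. The right side of (1), capped at $W$, maps this set continuously into itself. Brouwer's theorem gives $\bar\Delta$, and hence $\Delta$.

Let $k(r)=w(r)+\sum_{r'}P_{rr'}\bar\Delta(1,r')$. For one file taking action $u$ in state $(x,r)$, equation (1) gives
$$\mathbb E\big[\omega(R_{t+1})X_{t+1}+Wu+\bar\Delta(X_{t+1},R_{t+1})\big]=k(r)+\bar\Delta(x,r)+\text{loss}.$$
The bounded terms $\bar\Delta$ telescope, and the average of $k(R_t)$ does not depend on the policy. So the cost, plus $W$ times the download rate, minus the average loss, is the same for all policies. The claims follow. ∎

After a decision of zero loss, the expected cost of the file in the next slot is at most
$$w(r)+\min\{W,\,xw(r)\}.\tag{2}$$

### B. Practical policies for Problem 1

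Fix a relaxed solution $\xi$. A state is *active* if $\xi=1$, *passive* if $\xi=0$, and *neutral* otherwise.

**Definition 1.** The *truncated policy* $\hat\pi$ of [1] makes each file a *candidate* with probability $\xi(X_{i,t},R_{i,t})$. It downloads all candidates if there are at most $M$. Otherwise it downloads $M$ of them chosen uniformly and *refuses* the others.

**Definition 2.** A policy is *compliant* if, in every slot:

- it downloads exactly $M$ files;
- active files take precedence over neutral ones, and both over passive ones;
- within a mode, older files take precedence over younger ones.

All remaining choices may be randomized and may depend on the entire history.

**Definition 3.** An *index policy* fixes a total order on the states, with $(x+1,r)$ above $(x,r)$, and downloads the $M$ highest files. The order may depend on the instance and on $N$.

The *Lagrangian index* is $\Delta_W(x,r)$ at the optimal multiplier $W$. The *Whittle index* is $\inf\{W:\Delta_W(x,r)\le W\}$. This is the usual index for indexable problems and is defined for all problems. Ties are broken by age and then by a fixed order of the modes.

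### C. An asymptotically optimal policy

To compare policies with $a^*$, we use the virtual-process idea of Hong et al. [11]. We include a proof because ages are unbounded.

**Lemma 2.** *If a relaxed solution induces an ergodic chain with bounded ages, then $a^*\le a_R+o(N)$.*

*Proof.* Apply truncation, but evaluate $\xi$ at a virtual age that is reset whenever the file is a candidate, even if it is refused. The virtual chains are independent. Hence the long-run expected number of refusals per slot is at most $\sqrt N$.

Let $b$ bound the virtual ages. Each file is a candidate at least once in $b$ slots, and is then served with probability at least $1/\theta$. Its true age therefore has a second moment bounded independently of $N$. The two ages differ only if the file was refused in the last $b$ slots. By Cauchy–Schwarz, the extra cost is $O(N^{3/4})$. ∎

## III. Non-Optimality in an Asymptotic Regime

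**Theorem 1.** *For every $C$ there is an instance with twelve modes and $\theta<6$ on which every relaxed solution induces an ergodic chain, and its truncated policy satisfies*
$$\liminf_{N\to\infty}\frac{a_{\hat\pi}}{a^*}\ge C.$$

*Proof.* See Appendix B. ∎

These instances meet all the hypotheses of [1, Theorem 3]. The argument given for that theorem estimates the number of refusals using the law of the candidate set under the relaxed policy. Under $\hat\pi$, however, a refusal changes later candidate sets, and here it causes more than one later refusal.

Round robin keeps every age at most $\lceil\theta\rceil$, so its ratio on these instances is at most 6. The truncated policy is thus arbitrarily worse than a policy that ignores popularity.

**Theorem 2.** *There are an absolute constant $c>0$ and instances with arbitrarily large $\theta$, with all transition probabilities positive, such that*
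$$\liminf_{N\to\infty}\ \inf_{\pi\text{ compliant}}\ \frac{a_\pi}{a^*}\ \ge\ c\sqrt{\frac{\theta}{\ln\theta}}.$$
*The same bound holds for the Whittle and Lagrangian index policies.*

*Proof.* See Appendix C. ∎

On these instances, every LP-priority policy whose order increases with age is compliant. The number of modes is of order $\theta$. We make no claim about indexability.

**Theorem 3.** *On each instance of Theorem 2,*
$$\liminf_{N\to\infty}\ \inf_{\pi\text{ index policy}}\ \frac{a_\pi}{a^*}>1.$$

*Proof.* See Appendix D. ∎

Instability of the relaxed operating point would not by itself prove these theorems, because the system might return to that point. We exhibit a set of congested states that is exponentially harder to leave than to enter. Comparing two such exponents is the classical method of Freidlin and Wentzell [13].

## IV. The Two Instances

Each instance perturbs a *skeleton*, which is a sparse chain $P^0$ with weights $\omega^0\ge0$. The skeleton has an idle mode $I$, from which files move to an entry mode with $w>W$. The perturbation adds a small rational $\eta$ to each weight. It also makes a file jump to a uniformly chosen skeleton mode with probability $\eta$.

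Since $\Delta\le xw+W$, solutions of (1) have subsequential limits on the skeleton modes as $\eta\to0$. These limits solve (1) for the skeleton. In both cases below that solution is unique, and we call it $\Delta^0$. In the entry mode $\bar\Delta^0=W$, so (1) is a strict contraction in mode $I$ and $\Delta^0(\cdot,I)=0$.

Fix an age bound $\bar X$ and take $\eta$ small. Every state with $x\le\bar X$ and a skeleton mode is then visited by every zero-loss policy, since a file can be downloaded, stay idle, and jump to any skeleton mode. On these states, such a policy downloads if $\Delta^0>W$ and skips if $\Delta^0<W$.

Its chain has bounded ages. It is also ergodic, because age one in the entry mode is reachable from every state and has a self-loop. Lemma 2 therefore applies to the relaxed solutions below.

### A. The instance for Theorem 1

The skeleton has modes $I,0,1,\dots,7$. From $I$ a file moves to $0$ with probability $1/2$ and otherwise stays. It then follows $0\to1\to\dots\to7\to I$. Take $W=35$, $\omega^0(I)=\omega^0(0)=0$, and
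$$(\omega^0(1),\dots,\omega^0(7))=(40,0,7,10,0,3,10).$$
Solving (1) backwards gives the following values.

| Mode | $\Delta^0$ at ages $1,2,3,4$ | Downloads at ages |
|---|---|---|
| $I,7$ | 0, 0, 0, 0 | none |
| 6 | 10, 20, 30, 40 | $\ge4$ |
| 5 | 13, 26, 34, 37 | $\ge4$ |
| 4 | 13, 21, 22, 22 (then constant) | none |
| 3 | 18, 29, 39, 49 | $\ge3$ |
| 2 | 18, 31, 38, 45 | $\ge3$ |
| 1 | 13, 17, 17, 17 (then constant) | none |
| 0 | 44, 84, 124, 164 | all |

We add three rare modes $Z,E,E'$. A file in a skeleton mode moves to $Z$ with probability $\eta^2$, jumps uniformly with probability $\eta$, and follows $P^0$ otherwise. From $Z$ it moves to $E$ with probability $\eta$ and otherwise stays. It then follows $E\to E'\to I$. The weights are $\omega(Z)=\omega(E)=\eta^3$ and $\omega(E')=\eta^{-2}$.

Mode $E$ is active at every age. Iterating $\Delta(x,Z)\le\eta^3x+(1-\eta)\bar\Delta(x+1,Z)$ gives $\Delta(x,Z)\le\eta^2x+\eta$. The states $(x,Z)$ with $x\le3/\eta$ are therefore visited and passive.

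Let $1/\theta$ be the rate of the policy that downloads exactly when $\Delta\ge W$. This rate is rational, and Lemma 1 applies. In the skeleton each passage uses two downloads, in modes 0 and 3, and the mean cycle length is 10. Downloads at ages above any $X$ have rate at most $1/X$. Hence $\theta\to5$ as $\eta\to0$. Mode $E'$ has probability at most $\eta^2$, so (2) gives
$$a_R\le80N.\tag{3}$$

### B. The instance for Theorems 2 and 3

Let $K$ be a large integer, and put
$$\varepsilon=1/K,\qquad \Lambda=\lceil12K\ln K\rceil,\qquad L=K\Lambda,\qquad\alpha=2/3.$$
The skeleton has the following transitions.

- From $I$, go to $F$ with probability $1/L$, and otherwise stay. From $F$, go to $F'$.
- From $F'$, go to $C_2$ with probability $1/20$, and otherwise to $I$.
- Follow $C_2\to\dots\to C_{L-1}\to S\to S'$.
- From $S'$ or $H'$, go to $H$, $B$ or $I$ with probabilities $1-\varepsilon$, $\alpha\varepsilon$ and $(1-\alpha)\varepsilon$.
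- Follow $H\to H'$ and $B\to A\to A'\to I$.

We call $\{S',H,H'\}$ the *pool*. The nonzero weights are
$$\omega^0(F')=2,\qquad\omega^0(S')=v,\qquad\omega^0(A)=w_B:=\frac2{3\Lambda+1},\qquad\omega^0(A')=\frac23,$$
where $v\in[0,2/L]$ is chosen below.

For any price $W\le1.2$, equation (1) gives
$$\Delta^0(x,A')=0,\qquad\Delta^0(x,A)=\tfrac23x,\qquad\Delta^0(x,B)=w_Bx+(W-\tfrac23)^+.$$
In the pool it gives $\sup\Delta^0\le\alpha\varepsilon W+(1-\varepsilon)\sup\Delta^0$, so $\Delta^0\le\alpha W$ there. The cap is thus inactive in the pool. Unrolling (1) yields
$$\Delta^0(x,S)=vx+\alpha\,\mathbb E\big[\bar\Delta^0(x+\tau,B)-\bar\Delta^0(\tau,B)\big],\tag{4}$$
where $\tau/2$ is geometric with mean $K$. Finally,
$$\Delta^0(x,C_j)=\bar\Delta^0(x+L-j,S)-\bar\Delta^0(L-j,S),$$
which is less than $W$ when $v>0$, and $\Delta^0(x,F')\le W/20$.

Set $W=1$. We choose $v$ so that $\Delta(L,S)=1$ exactly in the perturbed instance. To do so, add to the Brouwer map of Lemma 1 the coordinate $v\mapsto v+1-\Delta(L,S)$, clipped to $[0,2/L]$. At a fixed point, $v=2/L$ would give $\Delta(L,S)>1$, and $v=0$ would give $\Delta(L,S)<1$ for small $\eta$ by (4). Both contradict the fixed-point property, so $v$ is interior and $\Delta(L,S)=1$. By (4), $v$ tends to a positive limit as $\eta\to0$.

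Among the states with $x\le\bar X$, we thus have $\Delta=1$ only at $(L,S)$. We have $\Delta>1$ exactly at
$$(x,F)\text{ for all }x,\quad(x,S)\text{ for }x>L,\quad(x,B)\text{ for }x>\Lambda,\quad(x,A)\text{ for }x\ge2.\tag{5}$$

Let $n$ be the mean number of files in mode $S$ under $P^0$. The means in $F$, $B$, $A$ and $\{S',H'\}$ are $20n$, $\alpha n$, $\alpha n$ and $Kn$. Also $N/n=21L+2K+40\le22L$. We set
$$M=(20+\alpha+\tfrac14)\,n.$$
Then $L\le\theta\le2L$, so $K$ has order $\sqrt{\theta/\ln\theta}$.

A zero-loss policy downloads exactly once in each passage through $B,A$. Its total rate therefore tends to $(20+\alpha+\xi(L,S))n$ as $\eta\to0$. By continuity, some $\xi(L,S)$ gives exactly $M$, and Lemma 1 applies. In every relaxed solution, $(L,S)$ is neutral, the states (5) are active, and the other states with $x\le\bar X$ are passive.

Outside modes $F,S,B,A$ we have $w\to0$ as $\eta\to0$, and ages are bounded by the time since the last visit to $F$. So for small $\eta$, (2) gives
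$$a_R\le80n.\tag{6}$$

## V. Conclusion

With Markov popularities, truncated and compliant policies have no constant-factor guarantee, even for statistically identical files and $N\to\infty$. On the same instances the relaxed bound is asymptotically tight, and one virtual age per file attains it. The loss arises because each skipped download shifts later demand toward slots that are already congested.

The instances are constructed and have widely varying popularities. They say nothing about the two-mode chain simulated in [1]. It also remains open whether a non-compliant index policy, tuned to the instance, always achieves a constant factor.

## Appendix

### A. Steady state and change of measure

Fix $N$ and a policy, and view the process from a slot chosen uniformly in $\{1,\dots,T\}$. Allowing the age $\infty$ makes the state space compact. Along a subsequence of horizons realizing $a_\pi$, these laws converge to the law $\mathbb P$ of a stationary two-sided process.

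Under $\mathbb P$, the modes are independent stationary chains. Their transitions are independent of the past given the current modes, and the rules defining the policy hold in every slot. By Fatou's lemma, the expected cost and loss under $\mathbb P$ are at most their long-run averages.

We use the bound
$$\Pr(|Y-\mathbb EY|\ge s)\le2e^{-s^2/(2\mathbb EY+s)},\tag{7}$$
valid for sums of independent Bernoulli variables and for hypergeometric variables [14]. Below, $n$ is proportional to $N$, and the prefactor in $O(e^{-cn})$ may depend on the instance.

Let $p$ and $p'$ be the probabilities of moving from $I$ to the entry mode and to $I$. A *tilt* $\mathbb Q$ replaces them by $p+h_t$ and $p'-h_t$ in the transition into slot $t$, for finitely many $t$.

**Lemma 3.** *Suppose $N\sum_th_t^2(1/p+1/p')\le cn/2$. Then every event of $\mathbb P$-probability $O(e^{-cn})$ has $\mathbb Q$-probability $o(1)$. In particular, let $\mathcal T_t$ be the time shifts of an event with $\mathbb P(\mathcal T_0\setminus\mathcal T_1)=O(e^{-cn})$. Then, for fixed $k$,*
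$$\mathbb Q\big((\mathcal T_1\cup\dots\cup\mathcal T_k)\setminus\mathcal T_0\big)\to0.$$

*Proof.* One tilted transition of one file multiplies the second moment of $d\mathbb Q/d\mathbb P$ by at most $1+h_t^2(1/p+1/p')$. Cauchy–Schwarz gives $\mathbb Q(\mathcal E)^2\le e^{cn/2}\,\mathbb P(\mathcal E)$ for every event $\mathcal E$. For the last claim, stationarity gives $\mathbb P(\mathcal T_{t+1}\setminus\mathcal T_t)=\mathbb P(\mathcal T_0\setminus\mathcal T_1)$. Sum this over $0\le t<k$. ∎

### B. Proof of Theorem 1

Put $n=N/10$. Let $nD_t$ be the number of candidates in slot $t$, and let
$$b_t=\Big(1-\frac{M}{nD_t}\Big)^+$$
be the fraction refused. We first choose absolute constants $\delta_0,c_0,\kappa,k,\delta_1$, then $\bar X$, and finally $\eta$.

*Step 1: Typical slots.* A file is *irregular* at $t$ if, during slots $t-6,\dots,t$, it has age above $\bar X$, visits a rare mode, or makes a step impossible under $P^0$. Slot $t$ is *$\delta$-typical* if the following hold.

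- (a) At most $\delta n$ files are irregular.
- (b) The number of files in mode 0 is within $\delta n$ of $m_tn$. Here $m_t=1$ unless stated otherwise.
- (c) For each $j\le6$, group the candidates that passed through modes $0,\dots,j$ in slots $t-j,\dots,t$ by their earlier downloads in this passage. In each group, the number refused is within $\delta n$ of $b_t$ times the group size.

We first bound the number of old files. Any $j$ given candidates are all refused with probability at most $(1-1/\theta)^j\le(5/6)^j$, and files in mode 0 are always candidates. Condition on the mode paths, and then use their independence. This shows that $j$ given files all have age above $\bar X$ with probability at most $q^j$. Here $q=\mathbb E(5/6)^V$, and $V$ counts the visits of one file to mode 0 in $\bar X$ slots.

We can make $q$ arbitrarily small by taking $\bar X$ large and then $\eta$ small. The other causes of irregularity are independent across files and have probability $O(\eta)$. A union bound over the $2^N$ sets of files shows that (a) fails with probability $O(e^{-n})$.

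Conditions (b) and (c) follow from (7). Thus a slot fails to be $\delta$-typical with probability $O(e^{-c(\delta)n})$, where $c(\delta)\in(0,1]$ depends only on $\delta$. We also take $\eta$ small enough that $|M/n-2|\le\delta$.

*Step 2: The recursion.* By the table, a regular file is a candidate in exactly these cases:

- in mode 0, always;
- in mode 2, if it was refused in mode 0;
- in mode 3, if it was not served in mode 2;
- in mode 5, if it was served in neither mode 2 nor mode 3;
- in mode 6, if it was served in neither mode 3 nor mode 5.

Put $g_s=b_s(1-b_{s+2})$. Up to sampling errors, this is the fraction of the files entering at $s$ that are served in mode 2. If slots $t-6,\dots,t$ are $\delta$-typical, then
$$\begin{aligned}D_t={}&m_t+m_{t-2}b_{t-2}+m_{t-3}(1-g_{t-3})+m_{t-5}(1-g_{t-5})b_{t-2}\\&+m_{t-6}\big[g_{t-6}+(1-g_{t-6})b_{t-3}b_{t-1}\big]+O(\delta),\end{aligned}\tag{8}$$
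with an absolute constant. The *exact recursion* is (8) without the error term, with $b_t=(1-2/D_t)^+$.

*Step 3: A set that is hard to leave.* With all $m_s=1$, the exact recursion gives
$$D_t=\begin{cases}2+2b_{t-2}+b_{t-6}(1-b_{t-4})&\text{if }b_{t-1}=b_{t-3}=b_{t-5}=0,\\2-b_{t-3}(1-2b_{t-1})&\text{if }b_{t-2}=b_{t-4}=b_{t-6}=0.\end{cases}$$
For $0<\beta\le0.2$, let $\mathcal A(\beta)$ be the set of six-term sequences that alternate between 0 and values in $[\beta,0.4]$. Suppose the last six values of $b$ lie in $\mathcal A(\beta)$. In the first case $2+2.6\beta\le D_t\le3.2$. So we have
$$1.03\beta\le b_t\le0.375\ \text{ in the first case},\qquad D_t\le2-0.2\beta\ \text{ in the second}.\tag{9}$$

Let $\mathcal T_t=\{(b_{t-6},\dots,b_{t-1})\in\mathcal A(0.1)\}$. The margins in (9) give an absolute $\delta_0>0$ such that $\mathcal T_t$ implies $\mathcal T_{t+1}$ whenever slots $t-6,\dots,t$ are $\delta_0$-typical. Hence
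$$\mathbb P(\mathcal T_0\setminus\mathcal T_1)=O(e^{-c_0n}),\qquad c_0=c(\delta_0).$$

*Step 4: The set is easy to enter.* Run the exact recursion from $b_t=0$ for $t<0$, with $m_0=1+\kappa$ and all other $m_t=1$. For $0\le t\le11$,
$$D_t-2=\kappa\mathbf 1_{t\in\{0,3\}}+2b_{t-2}-b_{t-3}+b_{t-6}+O(\kappa^2).$$
As $\kappa\to0$, the values $(D_t-2)/\kappa$ for $t=0,\dots,11$ therefore tend to
$$1,\ 0,\ 1,\ \tfrac12,\ 1,\ 0,\ \tfrac54,\ -\tfrac12,\ \tfrac74,\ -\tfrac38,\ \tfrac94,\ -\tfrac78.$$
Fix $\kappa$ so small that $(b_6,\dots,b_{11})\in\mathcal A(\kappa/2)$ and $120\kappa^2\le c_0/2$.

By (9), there is a $k$ such that the six slots before $k$ alternate between $D_t<2$ and $b_t\in[0.2,0.375]$. By continuity, there is a positive $\delta_1<\min(\delta_0,0.1)$ with the following property. If the event
$$\mathcal G=\{b_{-6},\dots,b_{-1}\le\delta_1\}$$
holds and slots $-6,\dots,k$ are $\delta_1$-typical for these $m_t$, then $\mathcal T_k\setminus\mathcal T_0$ holds.

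Use the tilt $h_0=\kappa/2$ and $h_t=\frac1{2-\kappa}-\frac12$ for $1\le t\le8$. In the skeleton, the mean idle population is then $(2-\kappa)n$ in slots $0,\dots,7$ and $2n$ otherwise. The mean population of mode 0 is exactly $m_tn$.

The hypothesis of Lemma 3 holds with $c=c_0$. Choose $\bar X$ and $\eta$ for the tolerance $\delta_1$. Slots $-6,\dots,k$ are then $\delta_1$-typical with $\mathbb Q$-probability $1-o(1)$, by Lemma 3 for (a) and by (7) for (b) and (c). Since $\mathcal G$ precedes the tilt,
$$\mathbb P(\mathcal G)=\mathbb Q(\mathcal G)\le\mathbb Q(\mathcal T_k\setminus\mathcal T_0)+o(1)\to0.$$
Stationarity now gives $\mathbb Eb_t\ge\delta_1/6-o(1)$, for every sufficiently small $\eta$.

*Step 5: The cost.* Let $1/\eta\le j\le2/\eta$. With probability $1-o(1)$, at least $N/2$ files are regular at slot $t-j-1$. Each of them spends the next $j$ slots in $Z$ and reaches $E$ at $t$ with probability $\eta^3(1-\eta)^{j-1}$. It is not downloaded in $Z$, because its age there is at most $3/\eta$.

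For small $\eta$ these probabilities sum over $j$ to more than $\eta^2/5$. So, with probability $1-o(1)$, mode $E$ holds at least $\eta^2N/10$ files of age at least $1/\eta$. Each is refused with probability $b_t$, and then costs at least $\eta^{-3}$ in the next slot. Thus
$$a_{\hat\pi}\ge\frac{\delta_1N}{60\eta}-o(N).$$
By (3) and Lemma 2, the limiting ratio is at least $\delta_1/(4800\eta)$. This exceeds $C$ for small $\eta$. ∎

### C. Proof of Theorem 2

In this appendix, *active* refers to all states of mode $F$ and to the states (5) with $x\le\bar X$. *Passive* and *neutral* refer only to ages at most $\bar X$. Steps 1–6 use Definition 2 only with these meanings, and apply to any sequence of such policies indexed by $N$.

We first choose absolute constants $\delta_0,c_0,\kappa$, then $K$, then $\bar X$, and finally $\eta$. Except in $O(e^{-cn})$, implied constants are absolute.

*Step 1: Typical slots.* A file is *irregular* at $t$ if, during slots $t-2L,\dots,t$, it has age above $\bar X$, makes a step impossible under $P^0$, or spends $\Lambda-1$ consecutive slots in the pool.

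Consider a window of $\bar X$ slots in which modes $S,B,A$ together always hold at most $3n$ files. By (7), this fails with probability $O(e^{-cn})$ for an absolute $c$. Suppose a file is never downloaded in the window.

Whenever this file is in mode $F$, no neutral or passive file is downloaded. Each download then goes to a file in $S,B,A$, to a file of age above $\bar X$, or to a file in $F$ that is at least as old. Files of the last two kinds receive their first download of the window. There are at least $M-3n\ge17n$ of them, so our file visits $F$ at most $N/(17n)\le2L$ times in the window.

Having so few visits is a property of the mode path alone. Its probability is arbitrarily small for large $\bar X$ and small $\eta$. Impossible steps are also rare for small $\eta$. Long stays in the pool affect $O(LK\cdot K^{-6})n$ files on average. Outside an event of probability $O(e^{-cn})$, the number of irregular files is therefore at most a binomial variable, determined by the mode paths, with mean at most $\varepsilon^2n/4$.

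Let $Kz_tn$ be the number of files of age at most $L$ in $\{S',H'\}$ at slot $t-1$. Slot $t$ is *$\delta$-typical* if the following hold.

- (a) At most $\delta n$ files are irregular.
- (b) The populations of $F,S,B,A$ are within $\delta n$ of $20n,n,\alpha n,\alpha n$, and that of $\{S',H'\}$ is at most $2Kn$.
- (c) Of the $Kz_tn$ files above, the numbers now in $B$ and in $H$ are within $\delta n$ of $\alpha z_tn$ and $(K-1)z_tn$.
- (d) Of the files skipped in mode $F$ at $t-2$, the number now in $C_2$ is at most one twentieth of them plus $\delta n$.

Apply (7), counting in (c) the files that do not move to $H$. A slot fails to be $\delta_0$-typical with probability $O(e^{-c_0n})$, where $c_0$ depends only on $\delta_0$. It is $\varepsilon^2$-typical with probability $1-o(1)$. We call $t$ *$\delta$-good* if all slots from $t-500L^2$ to $t+2$ are $\delta$-typical.

*Step 2: Passive files are not downloaded.* Let $\sigma_tn$ be the number of passive downloads at $t$. Let $\rho_tn$ be the number of regular files in $S$ with age below $L$. Each of the latter received a passive download during its current passage from $F$ to $S$. Over any interval,
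$$\sum\rho_t\le N/n+\sum\sigma_t.$$

If $\sigma_t>0$, all active and neutral files are downloaded. In a $\delta$-typical slot with $\delta\le1/90$, this implies
$$0<\sigma_t\le\frac Mn-(20-\delta)-(1-2\delta-\rho_t)\le\rho_t-\frac1{20}.$$
So a run of typical slots contains at most $20N/n\le440L$ slots with $\sigma_t>0$. Each such slot has $\rho_t>0$, and is therefore preceded by another within $L$ slots. Following this chain backwards shows that, if $t$ is good, no passive download occurs in $[t-3L,t+2]$.

*Step 3: The recursion.* Put $y_t=z_t-z_{t-1}$. Let $s_tn$ be the number of downloads in mode $S$. Let $d_tn$ be the number of regular active files that are skipped, and split it by mode as $d_t=d_t^F+d_t^S+d_t^B+d_t^A$.

The relations below hold at a $\delta$-good slot and at the twenty slots before it. By Step 2, a regular file is:

- active in $B$ exactly when it was skipped in $S$;
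- active in $A$ exactly when it was skipped in $B$;
- active in $S$ exactly when it was skipped in $F$.

In units of $n$, and up to $O(\delta)$, the regular active populations of $F,B,A$ are thus
$$20,\qquad\alpha(1-z_t),\qquad\alpha z_{t-1}+d^B_{t-1}.$$
That of $S$ is some $f_t\le d^F_{t-L}/20+O(\delta)$.

If $d_t>0$, all downloads go to active or irregular files. By (b), every typical slot therefore has $d_t\le1+\alpha-\frac14+O(\delta)\le\frac32$. Hence $f_t\le\frac3{40}+O(\delta)$, and the populations above give
$$d_t\le\big(d_{t-1}+\tfrac3{40}-\alpha y_t-\tfrac14+O(\delta)\big)^+.\tag{10}$$
Counting the $M$ downloads gives
$$e_t:=s_t-\tfrac14-\alpha y_t=d^F_t+d^B_t+d^A_t-d^B_{t-1}+O(\delta).\tag{11}$$
Condition (c) gives
$$z_{t+2}=(1-\varepsilon)z_t+\varepsilon s_t+O(\varepsilon\delta).$$
It follows that $y_{t+1}+y_t=O(\varepsilon)$ and
$$y_{t+2}=(1-\varepsilon+\alpha\varepsilon)y_t-\alpha\varepsilon y_{t-1}+\varepsilon(e_t-e_{t-1})+O(\varepsilon\delta).$$

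Let $\lambda=1+\varepsilon/6+O(\varepsilon^2)$ be the root near 1 of $\lambda^3=(1-\varepsilon+\alpha\varepsilon)\lambda+\alpha\varepsilon$. Put $\mu=\alpha\varepsilon/\lambda$ and
$$V_t=\frac{y_{t+1}-\lambda y_t+\mu y_{t-1}}{1+\lambda+\mu}.$$
Then $V_t=y_{t+1}+O(\varepsilon)$, and substitution gives
$$V_{t+1}=-\lambda V_t+\frac{\varepsilon(e_t-e_{t-1})}{1+\lambda+\mu}+O(\varepsilon\delta).\tag{12}$$

Suppose $|V_t|\le1/20$. For large $K$, we then have $|y_s|\le1/10$ in the last twenty slots. For $\delta\le\delta_0$ small, (10) gives $d_s\le(d_{s-1}-1/10)^+$ in these slots. Since $d_s\le3/2$,
$$|V_t|\le\tfrac1{20}\quad\Longrightarrow\quad d_t=d_{t-1}=d_{t-2}=0.\tag{13}$$

*Step 4: A set that is hard to leave.* Let $\mathcal T_t=\{|V_t|\ge1/40\}$, and let $t$ be $\delta_0$-good. If $|V_t|>1/20$, then $|V_{t+1}|\ge1/20-O(\varepsilon)\ge1/40$. If $1/40\le|V_t|\le1/20$, then (11)–(13) give
$$|V_{t+1}|\ge|V_t|+\varepsilon/280-O(\varepsilon\delta_0)\ge|V_t|$$
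for a small absolute $\delta_0$. Thus $\mathbb P(\mathcal T_0\setminus\mathcal T_1)=O(e^{-c_0n})$.

*Step 5: The set is easy to enter.* Fix $\kappa\le\delta_0/2$ with $\kappa^2\le c_0/2$. Let $\mathbb Q^\pm$ be the tilt in the single slot 0 with $h_0=\pm\kappa/(20L)$. The hypothesis of Lemma 3 holds with $c=c_0$. The tilt only exchanges the destinations $I$ and $F$, so it does not change the law of $V_0$.

In the skeleton, the tilt changes the mean population of $F$ by $\pm\kappa n$ at slot 0, and by $O(\kappa n/L)$ in slots $1,\dots,L-1$. It does not affect $S$, $B$, $A$ or the pool before slot $L$. It at most doubles the mean of the binomial variable in Step 1.

Put $k=\lceil20K\ln K\rceil<L-2$. With $\mathbb Q^\pm$-probability $1-o(1)$, slots $0,\dots,k$ are $\delta_0$-good and satisfy (11) and (12) with $\delta=\varepsilon^2$. The only exception is that $e_0$ has the extra term $\mp\kappa$.

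Suppose in addition that $0\le\pm V_0<1/40$. By (12) and (13),
$$V_2=\lambda^2V_0\pm\frac{1+\lambda}{1+\lambda+\mu}\,\varepsilon\kappa+O(\varepsilon^3),$$
so $|V_2|\ge\varepsilon\kappa/2$. From then on, while $|V_t|<1/40$,
$$|V_{t+1}|\ge\lambda|V_t|-O(\varepsilon^3)\ge(1+\varepsilon/10)|V_t|.$$
For large $K$, some $\mathcal T_t$ with $t\le k$ therefore occurs. Applying Lemma 3 to both signs gives $\mathbb P(|V_0|<1/40)\to0$.

*Step 6: The cost.* The variables $V_t$ and $d_t$ are bounded independently of $N$. Stationarity and (11)–(12), with $\delta=\varepsilon^2$, give
$$0=\mathbb E|V_1|-\mathbb E|V_0|\ge\frac\varepsilon{280}-O(\varepsilon)\big(\mathbb Ed_0+\varepsilon^2\big)-o(1).$$
Hence $\mathbb Ed_0\ge c_1-o(1)$ for an absolute $c_1\in(0,1]$. We discard three parts of this quantity.

- Mode $S$ contributes at most $\mathbb Ed_0/20+O(\varepsilon^2)+o(1)$, by the bound on $f_t$.
- In a good slot, a regular file in $F$ of age at most $c_1K$ has been idle for at most $c_1K$ slots. Such files number $O(n/\Lambda)$ on average.
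- In a good slot, a regular active file in $A$ of age at most $c_1K$ visited $S$ within $c_1K$ slots. Such files number at most $c_1n/2$ on average.

At least $c_1n/3-o(n)$ skipped files remain on average. Each is in $F$ or $A$ with age above $c_1K$, or in $B$ with age above $L$. Its expected cost in the next slot is at least $c_1K/2$. So
$$a_\pi\ge c_1^2Kn/6-o(n).$$
By (6) and Lemma 2, the limiting ratio is at least $c_1^2K/480$. This proves the bound for compliant policies. We take $K$ large enough that this ratio exceeds 2.

*Step 7: The two indices.* It suffices to show that both indices order the states with $x\le\bar X$ correctly. Older states of mode $F$ then follow by monotonicity.

The optimal multiplier is 1, since zero-loss policies at this price have rates on both sides of $M$. The Lagrangian index therefore has the required order by Section IV-B.

For Whittle's index, (4) gives, for $x\ge L$ and $W\le1.2$,
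$$\Delta^0_W(x,S)-W=vx-W+\alpha\,\mathbb E\big(\min(W,\tfrac23)-w_B\tau\big)^+,$$
which is strictly decreasing in $W$. Also, $\Delta^0_W(x,B)-W=w_Bx-\min(W,\frac23)$, and $\Delta^0_W\ge4/3$ at the active states of $F$ and $A$. By continuity, there is a small $\zeta>0$ such that $\Delta^0_W-W$ is:

- positive on $[0,1+\zeta]$ at each active state;
- negative at $W=1-\zeta$ at each passive state;
- positive on $[0,1-\zeta/2]$ and negative at $W=1+\zeta/2$ at the neutral state.

The subsequence argument of Section IV gives convergence to $\Delta^0_W$ uniformly in $W\le1.2$. These strict inequalities thus persist for small $\eta$, and they order the Whittle indices as required. ∎

### D. Proof of Theorem 3

Suppose that index policies achieve a ratio of at most $1+o(1)$ along a sequence of values of $N$. By Lemmas 1 and 2, their expected loss per slot is $o(N)$.

Call a decision a *mistake* if it downloads a passive file of age at most $\bar X$, or skips a file in one of the states (5), at any age. The loss of a mistake is bounded below by a positive constant. Hence there are $o(N)$ mistakes per slot on average.

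First, every state $(x,r)$ with $x\le\bar X$ holds a fixed positive fraction of the files with probability $1-o(1)$. Indeed, $M$ files were downloaded $x$ slots earlier. A positive fraction of them follow the mode path $I,\dots,I,r$, and downloading one of these on the way is a mistake.

Second, consider the neutral state. Every file that follows the skeleton from $F$ to $S$ without a mistake reaches it. Its mean population is therefore at least $0.9n$.

Without mistakes, there is one download per visit to $F$ and one per passage through $B,A$. Any other download outside the neutral state is a mistake, occurs at an age above $\bar X$, or follows a mistake or an impossible step within $L$ slots. Downloads at ages above $\bar X$ number at most $N/\bar X$ per slot. For large $\bar X$ and small $\eta$, the mean number of downloads in the neutral state is thus within $n/10$ of
$$M-(20+\alpha)n=n/4.$$
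So the events "some neutral file is downloaded" and "some neutral file is skipped" both have probability bounded away from zero.

If a passive state with $x\le\bar X$ ranked above the neutral state, all its files would be downloaded on the first event. If an active state with $x\le\bar X$ ranked below it, all its files would be skipped on the second. Either case gives $\Omega(N)$ mistakes.

For large $N$ the policies are therefore compliant in the sense used in Appendix C. Their limiting ratio then exceeds 2, a contradiction. ∎
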